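# The Worst-Case Price of Using Raw Source Observations as a Feature Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-taught learning codes target observations over bases learned from source data. A common shortcut uses the source observations themselves as the bases. We determine its worst-case price. Suppose every observation is a combination, of $\ell_1$ norm at most $r$, of $m$ unknown bases in the unit ball. Let both domains have the same distribution, let $m\to\infty$, and let the source sample size be superlinear in $m$ but at most $m^{1+o(1)}$. With an $\ell_1$ budget $\tau$ on the raw observations, the worst-case root-mean-square error converges to $r\Delta(\tau)$, where $\Delta(\tau)$ is the value of a one-dimensional approximation problem and $\Delta(\tau)\sim\pi/(4\ln\tau)$. Error $\varepsilon$ thus costs a budget of $\exp((\pi/4+o(1))r/\varepsilon)$, which is dimension-free but exponential. The upper bound is non-asymptotic and extends to different domains under a second-moment condition. For $k$-sparse codes of unit norm and the same sample sizes, a small constant error takes $2^{\Theta(\sqrt k)}$ raw observations per code in the worst case, even over bases of coherence at most $1/(4k)$. For unrestricted bases, no fixed polynomial sample size removes the superpolynomial cost. The same logarithmic law gives the minimax error of transferring a Gaussian linear task when an adversary who knows the target observation slightly perturbs the source labels.

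## 1 Introduction

Data from one task can be useful for another even when their labels are not. In self-taught learning [Raina *et al.*, 2007], a set of bases is extracted from unlabeled source data, each target observation is coded sparsely over these bases, and a predictor is trained on the codes.

[Liu *et al.*, 2017] call such a set of bases a *feature structure*. They show that transferring it makes target learning uniformly stable, whatever the source labels are. They also point out that the source observations can act as a feature structure, so that no bases need be learned. Their bounds depend on the size of the reconstruction coefficients, measured in $\ell_1$ for learned bases and in $\ell_2$ for raw observations. In both cases this size is assumed to be bounded. Sparse coding over raw observations is also the basis of well-known methods for classification [Wright *et al.*, 2009] and clustering [Elhamifar and Vidal, 2013], and [Coates and Ng, 2011] found it competitive with learned dictionaries.

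If a domain has a sparse feature structure, do its raw observations inherit it? For low-rank structure the answer is positive, since a few data columns are almost as good as the best subspace [Guruswami and Sinop, 2012]. For $\ell_1$ structure with $m$ bases and radius $r$, we know of only two general bounds:

- Leverage arguments, as used for volumetric spanners [Hazan and Karnin, 2016; Bhaskara *et al.*, 2023], need $O(m)$ observations but give $\ell_1$ norm $O(\sqrt m)$.
- Maurey's covering argument [Pisier, 1981] gives $\ell_1$ norm one at error $\varepsilon$, but needs $m^{O(r^2/\varepsilon^2)}$ observations.

The closest algorithmic results address different questions. [Blum *et al.*, 2016] compete with the best subset of the data. [Bhaskara and Tai, 2019] compete with an arbitrary dictionary and lose only polynomial factors in the sparsity and the inverse accuracy, but their bases are learned residuals.

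In this paper, we answer the question in the worst case.

1. Raw observations inherit the structure at a cost that depends on neither $m$ nor the dimension. For identically distributed domains, $O(mr^2/\varepsilon^2)$ random source observations and a budget of $\exp(O(r/\varepsilon))$ suffice for every distribution. A version holds for different domains under a second-moment condition (Theorem 1).
2. The exponential is necessary. For near-linear sample sizes we find the exact limit, as $m\to\infty$, of the worst-case error at every budget (Theorem 2).
3. In that regime, an observation made of $k$ incoherent bases may need $2^{\Theta(\sqrt k)}$ raw observations. With unrestricted bases and very large $m$, it may need $2^{\Omega((k/A)^{1/3})}$ of them even if $m^A$ are available (Theorem 3). Learning the bases therefore cannot be replaced by collecting polynomially more data.
4. The same law limits every learner that transfers a Gaussian linear task under small targeted changes of the source labels (Theorem 4).

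**Organization of the paper.** Section 2 gives the setup, and Section 3 explains the role of the $\ell_1$ budget in self-taught learning. Section 4 states the reconstruction theorems, which Section 5 applies to an environment of tasks. Section 6 concludes. The main proofs are in Section A.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. Let $B=[b_1,\dots,b_m]$ have columns in its unit ball, and write $B\alpha=\sum_i\alpha_ib_i$. If the columns are unit vectors, their *coherence* is $\max_{i\ne j}|\langle b_i,b_j\rangle|$. We write $[k]=\{1,\dots,k\}$ and $(j)_h=j(j-1)\cdots(j-h+1)$.

**Definition 1 (Feature structure).** *A domain has the $(m,r)$-feature structure $B$ if its observation is $x=B\alpha$ for a random code $\alpha$ with $\|\alpha\|_1\le r$.*

The distribution of $\alpha$ is arbitrary. Let $x_1^s,\dots,x_{n_s}^s$ be i.i.d. source observations, and let $x^t$ be an independent target observation.

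**Definition 2 (Raw reconstruction error).** *For a budget $\tau>0$,*
$$\mathcal E(\tau)=\Big(\mathbb E\min_{\|\gamma\|_1\le\tau}\Big\|x^t-\sum_{j=1}^{n_s}\gamma_jx_j^s\Big\|^2\Big)^{1/2}.\tag{1}$$

We denote a minimizer by $\gamma(x^t)$. It solves a convex program that uses neither $B$ nor any labels. A sequence of pairs $(m,n_s)$ is called *near-linear* if
$$m\to\infty,\qquad n_s/m\to\infty,\qquad n_s\le m^{1+o(1)}.$$

For a real sequence $c=(c_h)_{h\ge1}$, put $R_c(\lambda)=1-\sum_{h\ge1}c_h\lambda^h$. Our results are expressed through
$$\Delta(\tau)=\inf_{\|c\|_1\le\tau}\ \max_{0\le\lambda\le1}\sqrt\lambda\,|R_c(\lambda)|.\tag{2}$$

**Lemma 1.** *As $\tau\to\infty$, we have $\Delta(\tau)=(\pi/4+o(1))/\ln\tau$. Moreover, if $\tau\ge5$ and $a=(4/\pi)\ln\tau$, then some $c$ with $\|c\|_1\le\tau$ satisfies*
$$\sqrt\lambda\,|R_c(\lambda)|\le\frac1{a-1},\qquad |1-R_c(\lambda)|\le3\qquad(0\le\lambda\le1).$$

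The same constant arises in recovering the derivative of a bounded analytic function from inaccurate values [Osipenko and Stessin, 1992]. We include a direct proof.

## 3 Self-taught Learning and Motivation

With raw observations as bases, self-taught learning solves
$$\min_v\ \frac1{n_t}\sum_{i=1}^{n_t}\ell\big(y_i^t,\langle v,\gamma(x_i^t)\rangle\big)+\lambda_0\|v\|^2.\tag{3}$$
For a convex $\sigma$-Lipschitz loss, the stability bound in Theorem 2 of [Liu *et al.*, 2017] becomes $\sigma^2\tau^2/(\lambda_0n_t)$. It favors a small budget, while (1) measures how much of the observation a small budget discards.

There is a second reason to study $\ell_1$ budgets. A ridge code is linear in $x$, so a linear predictor on it is also linear in $x$. An $\ell_1$-constrained code can instead expose the hidden code $\alpha$, even if $B$ is overcomplete.

**Proposition 1.** *Suppose both domains have the $(m,r)$-feature structure $B$, with unit columns of coherence $\mu$. Then*
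$$\Big\|\alpha^t-\sum_j\gamma_j(x^t)\alpha_j^s\Big\|^2\le\min_{\|\gamma\|_1\le\tau}\Big\|\alpha^t-\sum_j\gamma_j\alpha_j^s\Big\|^2+2\mu r^2(1+\tau)^2.$$

*Proof.* For feasible $\gamma$, the vector $z=\alpha^t-\sum_j\gamma_j\alpha_j^s$ has $\|z\|_1\le r(1+\tau)$. Hence $\big|\|Bz\|^2-\|z\|^2\big|\le\mu r^2(1+\tau)^2$. Apply this to the minimizers of $\|Bz\|$ and of $\|z\|$. ∎

Both guarantees are useful only if a moderate budget reconstructs well. We now determine when it does.

## 4 Domain Adaptation

We allow the two domains to differ as follows.

**Assumption 1.** *Both domains have the same $(m,r)$-feature structure, and $\mathbb E[\alpha^t(\alpha^t)^T]\preceq\kappa\,\mathbb E[\alpha^s(\alpha^s)^T]$.*

This holds with $\kappa=1$ for identical domains. It also permits disjoint supports, and it places no condition on the labeling functions.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\tau>0$,*
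$$\mathcal E(\tau)\le\sqrt\kappa\,r\Big(\Delta(\tau)+2\tau\sqrt{m/n_s}\Big).\tag{4}$$
*For $\tau\ge5$ and $a=(4/\pi)\ln\tau$,*
$$\mathcal E(\tau)\le\sqrt\kappa\,r\Big(\frac1{a-1}+6\sqrt{m/n_s}\Big).\tag{5}$$
*If in addition the domains are identical, then for every integer $A\ge1$,*
$$\mathcal E(2\tau+1)\le r\Big(\frac1{(a-1)\sqrt A}+6\sqrt{(2m+1)^A/n_s}\Big).\tag{6}$$

The coefficients constructed for (5) also satisfy $\mathbb E\|\gamma\|_2^2\le9\kappa m/n_s$. They thus give a mean-square form of the $\ell_2$ reconstruction assumption of [Liu *et al.*, 2017], with an explicit dependence on $n_s$.

We may also apply (5) to the codes themselves, taking $B=I$ and $\tau=\mu^{-1/4}$. For small $\mu$, Proposition 1 then shows that $\alpha^t$ is a linear function of $\gamma(x^t)$ up to root-mean-square error $O\big(\sqrt\kappa\,r/\ln(1/\mu)+r\sqrt{\kappa m/n_s}+r\mu^{1/4}\big)$.

The decay in $\tau$ is only logarithmic. Our main result is that it is exact.

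**Theorem 2.** *Fix $r,\tau>0$. Let $\mathcal E^*(m,n_s,\tau)$ be the supremum of $\mathcal E(\tau)$ over identical source and target domains with an $(m,r)$-feature structure. Along every near-linear sequence,*
$$\mathcal E^*(m,n_s,\tau)\longrightarrow r\Delta(\tau).\tag{7}$$

By Lemma 1, the budget needed for limiting worst-case error $\varepsilon$ is
$$\tau=\exp\big((\pi/4+o(1))\,r/\varepsilon\big)\qquad(\varepsilon/r\to0).$$
The hidden bases, by comparison, give zero error with budget $r$.

We next count nonzero coefficients. Suppose the codes are $k$-sparse with $\|\alpha\|_2\le1$, so that $r\le\sqrt k$. By Maurey's argument, a combination with budget $\tau$ is within $\tau r/\sqrt K$ of a combination with $K$ terms. For identical domains, (5) therefore gives error $\varepsilon\le1$ with $\exp(O(\sqrt k/\varepsilon))$ terms once $n_s\ge324km/\varepsilon^2$.

**Definition 3 ($K$-resistant).** *A finite family of observations is $K$-resistant if each member is at distance at least $1/100$ from every combination of the other members that has at most $K$ terms or has $\ell_1$ norm at most $K$.*

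**Theorem 3.**

*(i) Let $k\ge16$ and $Q\ge2$ be integers. There are $m=kQ^{k-1}$ unit bases of coherence at most $1/(4k)$ and a $(2^{\sqrt k}/28)$-resistant family of $Q^k$ observations, each equal to $k^{-1/2}$ times a sum of $k$ bases.*

*(ii) Let $A\ge1$ and $p\ge2$ be integers, and put $k=48Ap^3$. For every sufficiently large prime $Q$, there are $m\ge Q$ unit bases and a $(2^p/30)$-resistant family of $Q(m/k)^A$ observations, each with a $k$-sparse code of unit $\ell_2$ norm.*

Let both domains be uniform on one of these families, with $Q\to\infty$. The target observation is missing from the source sample with probability tending to one, for near-linear $n_s$ in (i) and for $n_s\le m^A$ in (ii). Choosing the $n_s$ observations carefully does not change this.

Part (i) establishes the law $2^{\Theta(\sqrt k)}$ under the usual incoherence condition for sparse recovery. For sample sizes of order $m^A$, part (ii) and (6) place the worst-case budget for a small constant error between $2^{\Omega((k/A)^{1/3})}$ and $2^{O((k/A)^{1/2})}$ when $k/A$ is large. We have not closed this gap. Both bounds put the sample size needed for a budget polynomial in $k$ at $m^{k/\mathrm{polylog}(k)}$.

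## 5 Learning to Learn

We now draw the task from an environment, in the sense of [Baxter, 2000], and ask how accurately its labeling function transfers. The learner is no longer required to use coding.

Let the domains be identical, with an $(m,r)$-feature structure $B$. A task $v$ is drawn from the standard Gaussian distribution on the span of $B$, independently of the observations. An adversary sees $v$, the source sample and $x^t$, and chooses source labels satisfying
$$|y_j^s-\langle v,x_j^s\rangle|\le\eta.$$
The learner knows $B$ and the domain distribution. It receives the labeled source sample and $x^t$, and predicts $\langle v,x^t\rangle$. Let $\mathcal T(m,n_s,\eta)$ be the minimax root-mean-square error, maximized over domains.

**Theorem 4.** *Fix $r,\eta>0$ and a near-linear sequence. Both $\liminf\mathcal T$ and $\limsup\mathcal T$ along the sequence have the form*
$$\Big(\frac\pi4+o(1)\Big)\frac r{\ln(r/\eta)},$$
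*where $o(1)$ refers to $\eta/r\to0$. The upper bound is attained by $\sum_j\gamma_j(x^t)y_j^s$ with a suitable budget.*

For general features in dimension $m$, label errors can be amplified by a factor of about $\sqrt m$ [Lattimore *et al.*, 2020]. A feature structure gives a dimension-free guarantee instead, but accuracy $\varepsilon$ requires labeling functions that agree to precision $r\,e^{-\Theta(r/\varepsilon)}$. The lower bound uses the adversary's knowledge of $x^t$.

## 6 Conclusion

Raw source observations inherit an $\ell_1$ feature structure at a dimension-free price. For identical domains and near-linear samples, we determined its limiting worst-case value exactly and found it to be exponential. Dispensing with learned bases is thus much more costly for sparse coding than for the $\ell_2$ reconstruction used in pooled regularization.

Our lower bounds are worst-case and need many bases. The number $m$ is exponential in $k$ in Theorem 3(i) and doubly exponential in Theorem 3(ii). It remains open whether an exponential price persists for orthonormal bases, whether the factor $\sqrt\kappa$ is sharp, and which exponent between $1/3$ and $1/2$ is right for polynomial sample sizes.

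## A Appendix

### A.1 Used Tools

**Proof of Lemma 1.** Let $\tau\ge5$, so that $a\ge2$. Put $\varrho=1-1/a$ and
$$f(z)=\frac{\sin(a\operatorname{artanh}(\varrho z))}{a\varrho}.$$
This function is odd and $f'(0)=1$, so $f(z)=zR_c(z^2)$ for a real sequence $c$.

On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. By Cauchy's estimate, every Taylor coefficient of $\sin(a\operatorname{artanh}z)$ has modulus at most $e^{a\pi/4}=\tau$. Hence $\|c\|_1\le\tau/(a(1-\varrho))=\tau$. On $[0,1]$ we have $|f|\le1/(a-1)$. Also, $|f(z)/z|$ is at most $2\operatorname{artanh}(1/2)<2$ when $\varrho z\le1/2$, and at most $2/a\le1$ otherwise. This proves the explicit bounds.

For the lower bound, take any $c$ with $\|c\|_1\le\tau$ and let $\varepsilon=\max_\lambda\sqrt\lambda|R_c(\lambda)|$. The function $g(u)=\tanh(u)R_c(\tanh^2u)$ is analytic and bounded by $1+\tau$ on the strip $|\operatorname{Im}u|<\pi/4$. It is bounded by $\varepsilon$ on $\mathbb R$, and $g'(0)=1$.

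For $\nu>0$ and $0<b<\pi/4$, integrate $g(u)/(u^2\cos\nu u)$ around the rectangles with sides $\operatorname{Im}u=\pm b$ and $\operatorname{Re}u=\pm2\pi N/\nu$. The vertical sides vanish as $N\to\infty$. The residue at zero is $1$. The other residues have total modulus at most
$$\varepsilon\,\frac{\nu}{\pi^2}\sum_{j\in\mathbb Z}(j+1/2)^{-2}=\nu\varepsilon.$$
Since $|\cos\nu u|\ge\sinh\nu b$ on the horizontal sides,
$$1\le\nu\varepsilon+\frac{1+\tau}{b\sinh\nu b}.$$
Let $b\uparrow\pi/4$ and take $\nu=(4/\pi)(\ln\tau+\ln\ln\tau)$. The last term is $O(1/\ln\tau)$, which proves the asymptotic formula. ∎

All our lower bounds use one construction.

**Lemma 2.** *Let $J$ be finite, let $\Omega\subseteq[Q]^J$, and let $S_1,\dots,S_k\subseteq J$. For each $\theta$ in a finite set, fix $u_\theta\in\mathbb R$, $\beta_\theta>0$, a set $T_\theta\subseteq J$, and a nonempty $L_\theta\subseteq[k]$ such that $T_\theta\subseteq S_l$ for all $l\in L_\theta$. Put*
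$$V=\sum_\theta\beta_\theta^2/|L_\theta|,\qquad W=\sum_\theta u_\theta^2/\beta_\theta^2.$$
*There are vectors $x_\omega,w_\omega$, for $\omega\in\Omega$, with $\|w_\omega\|^2=W$ and*
$$\langle w_\omega,x_{\omega'}\rangle=\sum_{\theta:\ \omega=\omega'\text{ on }T_\theta}u_\theta.\tag{8}$$
*The vectors $x_\omega/\sqrt V$ have $k$-sparse codes of unit $\ell_2$ norm over a common set of at most $\sum_lQ^{|S_l|}$ unit bases.*

*Proof.* Take orthonormal vectors $e(\theta,z)$ for $z\in[Q]^{T_\theta}$, and write $e_\theta(\omega)=e(\theta,\omega|_{T_\theta})$. Define
$$x_\omega=\sum_\theta\beta_\theta e_\theta(\omega),\qquad w_\omega=\sum_\theta\frac{u_\theta}{\beta_\theta}e_\theta(\omega),\qquad b_l(\omega)=\sum_{\theta:\,l\in L_\theta}\frac{\beta_\theta}{|L_\theta|}e_\theta(\omega).$$
Orthonormality gives (8) and the norm of $w_\omega$. Moreover, $x_\omega=\sum_lb_l(\omega)$ and $\sum_l\|b_l(\omega)\|^2=V$, and $b_l(\omega)$ depends only on $\omega|_{S_l}$. Use the normalized nonzero vectors $b_l(\omega)$ as bases. ∎

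When applying Lemma 2, we omit indices with $u_\theta=\beta_\theta=0$.

**Lemma 3.** *Suppose unit vectors $w_\omega$ satisfy $\langle w_\omega,x_\omega\rangle=\varepsilon_0\ge1/50$ and $|\langle w_\omega,x_{\omega'}\rangle|\le\varepsilon_0/(2K)$ for $\omega\ne\omega'$. Then the family $(x_\omega)$ is $K$-resistant.*

*Proof.* Consider $x_\omega-\sum_{\omega'\ne\omega}\gamma_{\omega'}x_{\omega'}$. If $\|\gamma\|_1\le K$, pair it with $w_\omega$. If $\gamma$ has at most $K$ nonzero entries, pair it with the vector $w$ whose index carries the coefficient of largest modulus, counting the coefficient $1$ of $x_\omega$. In either case the pairing has modulus at least $\varepsilon_0/2$. ∎

The next weights are those of the dual polynomial for OR in [Špalek, 2008]. Their use here reflects the square-root threshold in approximate inclusion–exclusion and approximate degree [Linial and Nisan, 1990; Nisan and Szegedy, 1994].

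**Lemma 4.** *For $p\ge2$ there are weights $\psi_j$, supported on $\{2\}\cup\{1,4,\dots,p^2\}$, such that $\Psi:=\sum_j|\psi_j|\le14$ and $\sum_j\psi_jF(j)=F(0)$ for every polynomial $F$ of degree at most $p$.*

*Proof.* Take the Lagrange weights for evaluation at zero. Then
$$|\psi_{i^2}|=\frac2{|i^2-2|}\cdot\frac{2(p!)^2}{(p-i)!(p+i)!}\le\frac4{|i^2-2|},\qquad|\psi_2|=2\prod_{i=3}^p\Big(1+\frac2{i^2-2}\Big).$$
Since $\sum_{i\ge3}(i^2-2)^{-1}\le1/2$, we obtain $\Psi\le8+2e<14$. ∎

The last tool is needed only for Theorem 3(ii). Its radius does not depend on $n$.

**Lemma 5.** *Let $Y$ be finite, let $y$ be uniform on $Y^n$, and let $f:Y^n\to[0,1]$. For an integer $p\ge1$, put*
$$\phi(P)=\mathbb E\big[(\mathbb E[f(y)\mid y_P])^p\big],\qquad G(\rho)=\sum_{P\subseteq[n]}\rho^{|P|}(1-\rho)^{n-|P|}\phi(P).$$
*Then $|G(\rho)|\le1$ for all complex $\rho$ with $|\rho|\le1/(12p)$.*

*Proof.* Extend $f$ to $\bar f$ on $(Y\cup\{*\})^n$ by averaging over the starred coordinates. For a function $F$ on $Y\cup\{*\}$, with $z$ uniform on $Y$, define
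$$\Lambda F=(1-\rho)F(*)+\rho\,\mathbb EF(z),\qquad\|F\|_t^2=|\Lambda F|^2+t^{-1}\mathbb E|F(z)-F(*)|^2.$$
This defines a complex Hilbert space $H_t$. In $H_t^{\otimes n}$ the constant function $1$ has norm one, and the functional $\Lambda^{\otimes n}$ has norm at most one. Also, $G(\rho)=\Lambda^{\otimes n}(\bar f^{\,p})$.

We claim that multiplication by $\bar f$ is a contraction from $H_t^{\otimes n}$ to $H_{t+3}^{\otimes n}$ whenever $1\le t\le3p$. Applying the claim for $t=1,4,\dots,3p-2$ proves the lemma.

We use induction on $n$, the case $n=0$ being clear. By induction, multiplication by $\bar f(z,\cdot)$ is a contraction $M_z:H_t^{\otimes(n-1)}\to H_{t+3}^{\otimes(n-1)}$. Multiplication by $\bar f(*,\cdot)$ is $M=\mathbb EM_z$. The operators $N_z=M_z-M$ satisfy
$$\mathbb EN_z^*N_z\preceq I-M^*M,\qquad\mathbb EN_zN_z^*\preceq I-MM^*.\tag{9}$$

View $F\in H_t^{\otimes n}$ as a vector-valued function of its first coordinate. Set
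$$u=\Lambda F,\quad h_z=F(z)-F(*),\quad H^2=\mathbb E\|h_z\|^2,\quad\delta^2=\|u\|^2-\|Mu\|^2.$$
Let primes denote the corresponding quantities for $\bar fF$. Since $F(*)=u-\rho\,\mathbb Eh_z$,
$$u'=Mu+\rho\,\mathbb E[N_zh_z],\qquad h_z'=M_zh_z+N_zu-\rho N_z\mathbb Eh_z.$$
By (9), $H'\le(1+|\rho|)H+\delta$ and $\|\mathbb E[N_zh_z]\|\le H$. With $S=M^*M$, we also have
$$\mathbb E\|N_z^*Mu\|^2\le\langle u,(S-S^2)u\rangle\le\delta^2.$$
Therefore
$$\|u'\|^2\le\|u\|^2-\delta^2+2|\rho|\delta H+|\rho|^2H^2\le\|u\|^2-\tfrac12\delta^2+3|\rho|^2H^2.\tag{10}$$
The Cauchy–Schwarz inequality gives
$$(H')^2\le\Big(2+\frac{t(1+|\rho|)^2}{1-3|\rho|^2t}\Big)\Big(\tfrac12\delta^2+(t^{-1}-3|\rho|^2)H^2\Big).\tag{11}$$
As $|\rho|t\le1/4$ and $|\rho|\le1/12$, the first factor is at most
$$2+t+\frac{1/2+1/48+3/16}{15/16}\le t+3.$$
Dividing (11) by $t+3$ and adding (10) yields $\|u'\|^2+(H')^2/(t+3)\le\|u\|^2+H^2/t$, as claimed. ∎

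### A.2 Proof of Theorem 1

We use a spectral filter, as in accelerated iterations for inverse problems [Brakhage, 1987], on an operator normalized so that its powers have bounded $\ell_1$ norm.

By scaling, assume $r=1$. Let $D=\operatorname{diag}(\mathbb E|\alpha_i^s|)$. A coordinate with $D_{ii}=0$ vanishes almost surely in both domains and can be deleted. Put
$$C=D^{-1/2}\,\mathbb E[\alpha^s(\alpha^s)^T]\,D^{-1/2},$$
and define $C_t$ in the same way from $\alpha^t$, with the same $D$. Assumption 1 gives $C_t\preceq\kappa C$. The inequality $\langle z,\alpha\rangle^2\le\|\alpha\|_1\sum_i|\alpha_i|z_i^2$ gives $0\preceq C\preceq I$.

**The kernel.** For $h\ge1$, let
$$K_h(\alpha,\alpha')=\alpha^TD^{-1/2}C^{h-1}D^{-1/2}\alpha'.$$
For every fixed $\alpha$ with $\|\alpha\|_1\le1$, we have $\mathbb E|K_1(\alpha,\alpha^s)|\le1$. Since $K_{h+1}(\alpha,\alpha')=\mathbb E[K_h(\alpha,\alpha^s)K_1(\alpha^s,\alpha')]$, the same bound holds for all $h$.

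Fix $c$ with $\|c\|_1\le\tau$ and put $K=\sum_hc_hK_h$. Then $\mathbb E|K(\alpha,\alpha^s)|\le\tau$, and
$$B\alpha-\mathbb E[K(\alpha,\alpha^s)x^s]=BD^{1/2}R_c(C)D^{-1/2}\alpha.$$
For $\alpha=\alpha^t$, the mean squared norm of this bias is at most
$$\kappa\operatorname{tr}\big(BD^{1/2}\,CR_c(C)^2\,D^{1/2}B^*\big)\le\kappa\max_{0\le\lambda\le1}\lambda R_c(\lambda)^2,\tag{12}$$
because $\operatorname{tr}(BDB^*)\le1$. Similarly,
$$\mathbb EK(\alpha^t,\alpha^s)^2\le\kappa\operatorname{tr}\big((I-R_c(C))^2\big)\le\kappa m\|1-R_c\|_\infty^2,\tag{13}$$
where the supremum norm is over $[0,1]$.

**Sampling.** Set $\gamma_j=K(\alpha^t,\alpha_j^s)/n_s$. Given $\alpha^t$, both $\sum_j\gamma_jx_j^s$ and $\|\gamma\|_1$ have variance at most $\mathbb E[K^2\mid\alpha^t]/n_s$, and $\|\gamma\|_1$ has mean at most $\tau$. Rescaling $\gamma$ into the ball of radius $\tau$ moves the combination by at most $(\|\gamma\|_1-\tau)_+$. Minkowski's inequality now gives
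$$\mathcal E(\tau)\le\sqrt\kappa\Big(\max_\lambda\sqrt\lambda|R_c(\lambda)|+2\|1-R_c\|_\infty\sqrt{m/n_s}\Big).$$
Using $\|1-R_c\|_\infty\le\tau$ proves (4), and using Lemma 1 proves (5). In the latter case, (13) also gives $\mathbb E\|\gamma\|_2^2\le9\kappa m/n_s$.

**Larger samples.** Given $\alpha$, draw $A$ independent vectors, each equal to $\operatorname{sign}(\alpha_i)b_i$ with probability $|\alpha_i|$ and to zero otherwise. Let $y$ be the outcome and $b_y$ the average of the vectors. The $(2m+1)^A$ vectors $b_y$ form a new feature structure with $r=1$, in which the code of $x$ is the conditional law of $y$. For this structure,
$$\operatorname{tr}\big(BD^{1/2}(I-C)D^{1/2}B^*\big)=\mathbb E\|b_y\|^2-\mathbb E\|x\|^2\le1/A.$$
Repeat the argument with $\tilde R(\lambda)=(1-\lambda)R_c(\lambda)$, where $c$ comes from Lemma 1. The coefficients of $1-\tilde R$ have $\ell_1$ norm at most $2\tau+1$, and $\|1-\tilde R\|_\infty\le3$. Since $\lambda\tilde R(\lambda)^2\le(1-\lambda)/(a-1)^2$, the left side of (12) is at most $1/(A(a-1)^2)$. This proves (6). ∎

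### A.3 Proof of Theorem 2

The upper bound follows from (4). For the lower bound, we turn a dual solution of (2) into a domain. A related use of duality for power series appears in population recovery [Polyanskiy *et al.*, 2017].

Assume $r=1$. We may suppose $\Delta(\tau)>0$, and we fix $0<\delta<\Delta(\tau)/2$.

**A finite dual solution.** The ball $\{\|c\|_1\le\tau\}$ is weak-* compact, and $c\mapsto R_c(\lambda)$ is weak-* continuous for each $\lambda\in(0,1)$. By the finite intersection property, there is a finite set $Z\subset(0,1)$ with
$$\min_{\|c\|_1\le\tau}\max_{\lambda\in Z}\sqrt\lambda|R_c(\lambda)|>\Delta(\tau)-\delta.$$
The minimax theorem in $\mathbb R^Z$ then gives weights $\xi_\lambda$ such that
$$\sum_{\lambda\in Z}\frac{|\xi_\lambda|}{\sqrt\lambda}\le1,\qquad\sum_{\lambda\in Z}\xi_\lambda-\tau\sup_{h\ge1}\Big|\sum_{\lambda\in Z}\xi_\lambda\lambda^h\Big|>\Delta(\tau)-\delta.\tag{14}$$

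**The domain.** Apply Lemma 2 with $J=[k]$, $\Omega=[Q]^k$ and $S_l=[k]\setminus\{l\}$. The indices are the nonempty sets $P\subseteq[k]$, with
$$T_P=[k]\setminus P,\quad L_P=P,\quad u_P=\sum_\lambda\xi_\lambda\lambda^{|P|}(1-\lambda)^{k-|P|},\quad\beta_P^2=|u_P|\sqrt{|P|}.$$
Two words agree on $T_P$ exactly when $P$ contains all positions where they differ. By (8),
$$\langle w_\omega,x_\omega\rangle=\sum_\lambda\xi_\lambda\big(1-(1-\lambda)^k\big),\qquad\langle w_\omega,x_{\omega'}\rangle=\sum_\lambda\xi_\lambda\lambda^h$$
for words that differ in $h\ge1$ positions.

Here $V=W=\sum_P|u_P|/\sqrt{|P|}$. For $X\sim\operatorname{Bin}(k,\lambda)$,
$$\mathbb E\frac{\mathbf 1\{X\ge1\}}X\le\mathbb E\Big[\frac1{X+1}+\frac3{(X+1)(X+2)}\Big]\le\frac1{k\lambda}+\frac3{(k\lambda)^2}.$$
Jensen's inequality and (14) give $\sqrt k\,V\le1+o(1)$ as $k\to\infty$.

Put $\hat x_\omega=x_\omega/\sqrt{kV}$ and $\hat w_\omega=w_\omega/\sqrt V$. The vectors $\hat x_\omega$ have a $(kQ^{k-1},1)$-feature structure, and each $\hat w_\omega$ is a unit vector. For some $k\ge2$ depending only on $\tau$ and $\delta$, and for every $Q\ge2$, we obtain
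$$\langle\hat w_\omega,\hat x_\omega\rangle-\tau\max_{\omega'\ne\omega}|\langle\hat w_\omega,\hat x_{\omega'}\rangle|\ge\Delta(\tau)-2\delta.\tag{15}$$

Take $Q=\lfloor(m/k)^{1/(k-1)}\rfloor$, add unused bases to reach $m$, and let both domains be uniform on the vectors $\hat x_\omega$. Along a near-linear sequence, $n_s/Q^k\to0$. The target word is therefore absent from the source sample with probability tending to one. On that event, pairing with $\hat w_\omega$ shows that the error is at least $\Delta(\tau)-2\delta$. Let $\delta\to0$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Take $p=\lfloor\sqrt k/2\rfloor$ and the weights of Lemma 4. Use the same $J,\Omega,S_l,T_P,L_P$ as in Section A.3, but set
$$u_P=\psi_{|P|}\Big/\binom k{|P|},\qquad\beta_P^2=\begin{cases}8\Psi/k,&|P|=1,\\|u_P|,&|P|\ge2.\end{cases}$$
Then $W\le\Psi$ and $8\Psi\le V\le9\Psi$.

The diagonal pairing in (8) is $\sum_j\psi_j=1$. For words that differ in $h\ge1$ positions, the pairing is $\sum_j\psi_j(j)_h/(k)_h$. This is zero if $h\le p$. If $h>p$, its modulus is at most
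$$\Psi(p^2/k)^{p+1}\le14\cdot2^{-\sqrt k}.$$
Lemma 3 applies to $x_\omega/\sqrt V$ and $w_\omega/\sqrt W$, with $\varepsilon_0\ge1/(3\Psi)\ge1/42$ and $K=2^{\sqrt k}/28$.

By symmetry, $\|b_l(\omega)\|^2=V/k$, so all code coefficients equal $k^{-1/2}$. Two distinct bases either have different indices $l,l'$, or have the same index $l$ and words that differ at some $l'\ne l$. In both cases they can share only coordinates with $P\supseteq\{l,l'\}$. Before normalization, their inner product is thus nonnegative and at most
$$\sum_{j\ge2}\frac{|\psi_j|}{j^2}\cdot\frac{j(j-1)}{k(k-1)}\le\frac{\Psi}{k(k-1)}.$$
Dividing by $V/k$ bounds the coherence by $1/(8(k-1))\le1/(4k)$.

**Part (ii).** Let $n=24p^3$, $Y=[2A]$ and $J=Y^n$. Use the $k=2An$ sets
$$S_{i,z}=\{y\in J:y_i=z\},\qquad i\in[n],\ z\in Y.$$
For a prime $Q\ge|J|$, identify $J$ with distinct points of $\mathbb F_Q$. Let $\Omega$ be the Reed–Solomon code of polynomials of degree at most $|J|/2$. Distinct words agree on at most half of $J$. With $m=kQ^{|J|/(2A)}$, we have $|\Omega|=Q(m/k)^A$.

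For each node $j$ of Lemma 4, consider the following experiment. Choose a uniform $j$-subset $P\subseteq[n]$ and a uniform $z\in Y^P$. Then choose $p$ independent uniform extensions $y^1,\dots,y^p\in J$ of $z$. For each outcome $\theta$, with probability $\Pr_j(\theta)$, put
$$T_\theta=\{y^1,\dots,y^p\},\quad L_\theta=\{(i,z_i):i\in P\},\quad u_\theta=\psi_j{\Pr}_j(\theta),\quad\beta_\theta^2=|u_\theta|.$$
Lemma 2 applies with $V,W\le\Psi$ and diagonal pairing one.

Fix distinct words, let $f$ be the indicator of their agreement set, and use the notation of Lemma 5. By (8), their pairing is $\sum_j\psi_jG_j$, where $G_j$ is the mean of $\phi(P)$ over $j$-subsets.

Write $\phi(P)=\sum_{I\subseteq P}\hat\phi(I)$ by Möbius inversion, and put $g_h=\sum_{|I|=h}\hat\phi(I)$. Then
$$G(\rho)=\sum_{h=0}^ng_h\rho^h,\qquad G_j=\sum_{h=0}^ng_h\frac{(j)_h}{(n)_h}.$$
Lemma 5 and Cauchy's estimate give $|g_h|\le(12p)^h$. Also, $g_0=(\mathbb Ef)^p\le2^{-p}$. Lemma 4 cancels the terms with $1\le h\le p$, and $j/n\le1/(24p)$ at every node. Hence
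$$\Big|\sum_j\psi_jG_j\Big|\le2^{-p}+14\sum_{h>p}2^{-h}=15\cdot2^{-p}.$$
After normalization, Lemma 3 applies with $\varepsilon_0\ge1/14$ and $K=2^p/30$. ∎

### A.5 Proof of Theorem 4

Assume $r=1$ and write $L=\ln(1/\eta)$.

The code $\gamma(x^t)$ is independent of $v$, and $\mathbb E\langle v,z\rangle^2=\|z\|^2$ for $z$ in the span of $B$. The predictor $\sum_j\gamma_j(x^t)y_j^s$ therefore has root-mean-square error at most $\mathcal E(\tau)+\eta\tau$. Take $\tau=1/(\eta L^2)$. By (4) and Lemma 1,
$$\limsup\mathcal T\le\Delta(\tau)+L^{-2}=(\pi/4+o(1))/L.$$

For the lower bound, use the domain of Section A.3 with $\tau=L/\eta$. Condition on the observations, and suppose the target word $\omega$ is absent from the source sample. Let $w$ be the normalized projection of $\hat w_\omega$ onto the span of $B$. This multiplies all pairings by a factor of at least one, so (15) still holds. Since $\|x^t\|\le1$,
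$$\langle w,x^t\rangle\ge\Delta(\tau)-2\delta,\qquad|\langle w,x_j^s\rangle|\le1/\tau=\eta/L.$$

Write $v=v_\perp+gw$, where $g$ is standard normal and independent of $v_\perp$. When $|g|\le L$, the adversary may report $y_j^s=\langle v_\perp,x_j^s\rangle$. Otherwise it reports the true labels. On the event $|g|\le L$, the learner's input does not depend on $g$. By the symmetry of $g$, its conditional mean squared error is at least
$$(\Delta(\tau)-2\delta)^2\,\mathbb E\big[g^2\mathbf 1\{|g|\le L\}\big].$$
The target word is absent with probability tending to one. Letting $\delta\to0$ and applying Lemma 1 gives $\liminf\mathcal T\ge(\pi/4+o(1))/L$. ∎
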